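\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rel}{rel}

\title{Strongly-Convex Optimization with Random Affine Constraints in High Dimension: The Trade-off between Primal and Dual Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Trade-off between Primal and Dual Oracles}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
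Smooth strongly convex problems with affine constraints are solved either with gradients of the objective (the primal oracle) or with gradients of its conjugate (the dual oracle). In the worst case both approaches need about $\sqrt\kappa$ calls, where $\kappa$ is the condition number. We show that the two oracles together are much stronger than either one when the constraints $Bx=0$ have a uniformly random kernel. For every objective, for most values of the rank of $B$, and in sufficiently high dimension, relative distance $\eps$ to the solution is reached with high probability by $N_P$ primal and $N_D$ dual calls, up to logarithmic factors, whenever
\[
N_P+N_D+\eps N_PN_D\ge\sqrt\kappa .
\]
For large $\kappa$ and small $\eps$ the same condition is necessary, up to a constant, for all randomized algorithms as the dimension and the rank grow proportionally. Thus the optimal number of calls in this model is $\min\{\sqrt\kappa,\kappa^{1/4}/\sqrt\eps\}$ up to logarithms, while each oracle alone needs order $\sqrt\kappa$. For quadratic objectives it is $\kappa^{1/4}$, up to logarithms of $\kappa/\eps$.
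\end{abstract}

\section{Introduction}\label{sec:intro}

Affine constraints are the usual language of distributed optimization. They express agreement between agents, the balance of a shared resource, or the laws of a power network. A first-order method for such a problem can access the objective $f$ through $\nabla f$ or through the gradient $\nabla f^*$ of the conjugate. The literature is accordingly divided into primal and dual approaches.

The worst-case theory does not distinguish the two. For consensus problems, dual \cite{scaman} and primal \cite{kovalev} methods both make $O(\sqrt\kappa\log\frac1\eps)$ oracle calls. The same number appears in the optimal bounds for general \cite{salim}, coupled \cite{coupled} and mixed \cite{mixed} affine constraints. Rogozin, Yarmoshik, Kopylova and Gasnikov \cite{source} compared the approaches directly. Their primal and globally dual methods have equal bounds, yet the ranking of the two changes from one random experiment to another. They also expected that restricting $f$ to the kernel of the constraints improves its conditioning. This raises the question of whether the two oracles are really interchangeable, and of what is gained by having both.

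In the worst case nothing is gained, at least by linear span methods. Every symmetric matrix with spectrum in $[\mu,L]$ is the compression to a subspace of a matrix $H$ with only the eigenvalues $\mu$ and $L$. Then $H^{-1}$ is an affine function of $H$, so the usual Krylov argument applies to both oracles. We show that the answer is different for constraints in random position. Several lines of earlier work are close to ours.

The paper \cite{druskin} introduces Krylov subspaces generated by a matrix together with its inverse, and obtains the fourth root of the condition number for computing certain matrix functions. That result is linear and involves no constraints. Average-case acceleration \cite{pedregosa} concerns quadratic objectives with a prescribed spectral distribution. Our objective is an arbitrary smooth strongly convex function.

The duality relations of Milman \cite{milman} say that random sections of a convex body and of its polar, of nearly complementary dimensions, cannot both have large diameter. Our upper bound follows the same principle. However, it needs such a statement at every small scale around the solution, and the solution itself depends on the random subspace.

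Gaussian comparison \cite{gordon,cgmt} and conic integral geometry \cite{edge} describe the solutions of random convex programs. The authors of \cite{asgari} do this with the Kac--Rice formula and an infinite-dimensional variational problem. We use these ideas in Section~\ref{sec:error}. Our lower bound uses the conditioning technique of message passing theory \cite{bolthausen,vamp}. That theory was applied to the limits of first-order methods in statistical estimation in \cite{cmw}.

We determine, up to logarithmic factors, which pairs of primal and dual budgets suffice when $\kernel B$ is uniformly random, the rank of $B$ avoids a small exceptional set, and the dimension is high. At fixed accuracy, and at every accuracy for quadratic objectives, the exponent of $\kappa$ drops from $1/2$ to $1/4$. The reason is that the primal and the dual problems cannot both be hard. To our knowledge, no bound below $\sqrt\kappa$ was known for general objectives in this setting. Consensus constraints are not random and are not covered. The logarithmic factors are large, and we do not optimize them.

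Section~\ref{sec:prelim} contains two lemmas on Gaussian vectors, and Section~\ref{sec:problem} states the results. In Section~\ref{sec:error} we prove an error bound that depends on $\kappa$ only logarithmically. Section~\ref{sec:alg} derives the algorithm from it, and Section~\ref{sec:lower} proves the matching lower bound.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\hat x=x/\|x\|$, and $\cN$ for the Gaussian law $N(0,I/d)$ on $\R^d$. A number $\delta\in(0,1/4)$ is fixed throughout. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\delta$. A rank $p$ is \emph{admissible} if $\delta d\le p\le(1-\delta)d$. For such $p$ we put
\[
k=d-p,\qquad a=\sqrt{p/d},\qquad b=\sqrt{k/d}.
\]

We use Gaussian concentration in the following form \cite{ledoux}. Let $A$ be an $O(1)$-Lipschitz vector function of one or two independent vectors with law $\cN$, and let $\zeta\le1$. Then $\|A\|$ is within $\zeta$ of $(\E\|A\|^2)^{1/2}$, except with probability $Ce^{-c\zeta^2d}$. By polarization, the inner product of two such functions with bounded second moments concentrates around its mean in the same way.

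\begin{lemma}[Gordon \cite{gordon}]\label{lem:gordon}
Let $T$ be a set of unit vectors in a subspace $E\subseteq\R^d$, and let $U$ be a uniformly random subspace of $E$ of fixed codimension $p'\ge p-1$. Suppose that $\sup_{w\in T}\ip{h,w}\le a-\beta$ with probability at least $1/2$ over $h\sim\cN$. Then, except with probability $Ce^{-c\zeta^2d}$, all $w\in T$ satisfy $\dist(w,U)\ge(\beta-\zeta)/3$.
\end{lemma}
\begin{proof}
Write $U=\kernel G$, where $G$ is a Gaussian matrix on $E$ with $p'$ rows and entries of variance $1/d$. Gordon's inequality states that $\E\inf_T\|Gw\|\ge\sqrt{(p'-1)/d}-\E\sup_T\ip{h,w}$. By concentration the right side is at least $\beta-C/\sqrt d$. Hence, with the stated probability, $\inf_T\|Gw\|\ge\beta-\zeta$ and $\|G\|\le3$. Finally, $\|Gw\|\le\|G\|\dist(w,U)$. \qed
\end{proof}

For a smooth strongly convex function $F$, every $g\in\R^d$ splits uniquely as
\begin{equation}\label{eq:moreau}
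g=u(g)+v(g),\qquad v(g)=\nabla F(u(g)).
\end{equation}
Both maps are $1$-Lipschitz gradients of convex functions. For independent $g,h\sim\cN$ and $t\in(0,\infty]$ put
\begin{equation}\label{eq:noise}
\begin{gathered}
g'=e^{-t}g+\sqrt{1-e^{-2t}}\,h,\qquad D(t)=\E\ip{\Delta u,\Delta v},\\
\Delta u=u(g')-u(g),\qquad \Delta v=v(g')-v(g).
\end{gathered}
\end{equation}
The next lemma is a matrix analogue of Borell's noise sensitivity bound \cite{borell}. We prove it with the semigroup method of \cite{bakry}.

\begin{lemma}\label{lem:noise}
There is an absolute constant $c>0$ such that, for all $F$ and $t\le1$,
\[
D(t)\ge\frac{c\,t^{3/2}D(\infty)}{\sqrt{\log\big(e/(tD(\infty))\big)}}.
\]
\end{lemma}
\begin{proof}
Regard the Jacobian $J=\nabla u$, which satisfies $0\prec J\prec I$, as a function of the standard Gaussian vector $z=\sqrt d\,g$. Let $Q_t$ be the Ornstein--Uhlenbeck semigroup, $J_t=Q_tJ$, and $\omega(t)=\frac1d\E\tr\big(J(I-J_t)\big)$. Symmetry of $Q_t$ and integration by parts give
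\[
\begin{gathered}
D'(t)=2e^{-t}\omega(t),\qquad \omega(2t)=\tfrac1d\E\tr\big(J_t(I-J_t)\big),\\
\omega'(t+t')=\tfrac1d\E\ip{\nabla J_t,\nabla J_{t'}}.
\end{gathered}
\]
In particular, $\omega$ is positive and nondecreasing.

Fix $z$ and use an eigenbasis of $A=J_t(z)$, with eigenvalues $\lambda_i$. Write $\bar A=I-A$, $\bar\lambda_i=1-\lambda_i$, $T_l=\partial_lJ_t(z)$ and $S_l=\partial_lJ_{t'}(z)$. For a standard Gaussian vector $\xi$,
\[
T_l=(e^{2t}-1)^{-1/2}\,\E_\xi\big[\xi_lJ(z_\xi)\big],\qquad z_\xi=e^{-t}z+\sqrt{1-e^{-2t}}\,\xi.
\]
The same formula for $S_l$ and Bessel's inequality give $\sum_lS_l^2\preceq(e^{2t'}-1)^{-1}I$.

Since $J_t$ and $J_{t'}$ are Hessians, the tensors $T$ and $S$ are symmetric in all three indices. Multiply $T_{ijl}S_{ijl}$ by $(\lambda_i+\bar\lambda_i)(\lambda_j+\bar\lambda_j)(\lambda_l+\bar\lambda_l)=1$, sum, and permute the indices. This gives
\begin{equation}\label{eq:split}
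\ip{T,S}=\sum_l(1+2\lambda_l)\tr(T_l\bar AS_l\bar A)+\sum_l(1+2\bar\lambda_l)\tr(T_lAS_lA).
\end{equation}
The first sum equals $(e^{2t}-1)^{-1/2}\E_\xi\tr(MG)$, where $M=\bar AJ(z_\xi)\bar A$ and $G=\sum_l(1+2\lambda_l)\xi_lS_l$. We have $0\preceq M\preceq I$ and $\E_\xi\tr M\le\tr(A\bar A)$. Hence, for $R>0$,
\[
\E_\xi\tr(MG)\le R\tr(A\bar A)+\E_\xi\tr(G-RI)_+.
\]
Put $\sigma^2=9/(e^{2t'}-1)$. The bound for matrix Gaussian series \cite{tropp} states that $\E\tr e^{\beta G}\le de^{\beta^2\sigma^2/2}$. With $\beta=R/\sigma^2$, it shows that the last term is at most $d(\sigma^2/R)e^{-R^2/(2\sigma^2)}$. The second sum in \eqref{eq:split} is treated in the same way, with $I-J$ in place of $J$.

Choose $R=\sigma\sqrt{2\log(e/\omega(2t))}$ and average over $z$:
\[
\omega'(t+t')\le\frac{C\omega(2t)\sqrt{\log(e/\omega(2t))}}{\sqrt{(e^{2t}-1)(e^{2t'}-1)}}.
\]
Integration over $t'>0$ gives $\omega(\infty)\le C\omega(2t)\sqrt{\log(e/\omega(2t))/t}$ for $t\le1$. The claim follows, since $D(\infty)\le2\omega(\infty)$ and $D(t)\ge ct\,\omega(t/2)$. \qed
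\end{proof}

\section{Problem Statement}\label{sec:problem}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)\quad\text{s.t. }Bx=0.
\end{equation}

\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex and $L$-smooth, with known $\mu,L$ and $\kappa=L/\mu\ge2$. Moreover, $\nabla f(0)\ne0$.
\end{assumption}
The last condition only excludes the case in which $0$ solves \eqref{eq:problem} for every $B$.

\begin{assumption}\label{as:B}
The subspace $V=\kernel B$ is uniformly distributed among the subspaces of an admissible codimension $p$, and $B$ is independent of $f$.
\end{assumption}
A Gaussian matrix satisfies Assumption~\ref{as:B}. So does any matrix of rank $p$ multiplied on the right by a uniformly random orthogonal matrix.

Let $P$ and $P^\perp$ be the projectors onto $V$ and $V^\perp$. Let $x^*$ be the solution and $y^*=\nabla f(x^*)$. Then $y^*$ minimizes $f^*$ over $V^\perp$, and $x^*=\nabla f^*(y^*)$. We call $x$ an \emph{$\eps$-solution} if $\|x-x^*\|\le\eps\|x^*\|$.

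An algorithm knows $B$. We count its \emph{primal calls} $x\mapsto\nabla f(x)$ and \emph{dual calls} $y\mapsto\nabla f^*(y)$. In a network with coupled constraints \cite{coupled}, we have $f(x)=\sum_if_i(x_i)$ and $Bx=\sum_iB_ix_i$. A call of either kind is then one local oracle call at each node.

Put $\ell=C_0\log(\kappa/\eps)$. The constant $C_0=C_0(\delta)$ is chosen last, large compared with the other constants in the proofs.

\begin{theorem}\label{th:upper}
For every $f$ satisfying Assumption~\ref{as:f}, all but at most $\delta d$ admissible ranks have the following property under Assumption~\ref{as:B}. Let $0<\eps\le1/4$, and let integers $N_P,N_D\ge0$ satisfy
\[
N_P+N_D+\eps N_PN_D\ge\sqrt\kappa .
\]
Then the method of Section~\ref{sec:alg} makes $O(N_P\ell^{10})$ primal and $O(N_D\ell^{10})$ dual calls. It returns an $\eps$-solution except with probability
\begin{equation}\label{eq:prob}
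(\kappa d)^C\exp\big(-d\eps^6/\ell^{33}\big).
\end{equation}
For quadratic $f$ it suffices that $N_P+N_D+N_PN_D\ge\sqrt\kappa$, and the failure probability is at most $(\kappa d)^C\exp(-cd/\log^{33}\kappa)$ for every $\eps$.
\end{theorem}

Thus the dimension has to exceed $\eps^{-6}$ times a power of $\ell$. For quadratic objectives it only has to exceed a power of $\log\kappa$.

\begin{theorem}\label{th:lower}
Let $\kappa\ge C$, $\eps\le c$, and
\[
N_P+N_D+\eps N_PN_D\le c\sqrt\kappa .
\]
For every large $d$ there is a function $f_0$ satisfying Assumption~\ref{as:f} with the following property. Let $f(x)=f_0(Ox)$ for an unknown uniformly random orthogonal matrix $O$, and let Assumption~\ref{as:B} hold. Then a randomized algorithm with at most $N_P$ primal and $N_D$ dual calls finds an $\eps$-solution with probability tending to $0$ as $d\to\infty$, uniformly over algorithms and admissible ranks. If $N_P+N_D+N_PN_D\le c\sqrt\kappa$, then $f_0$ can be taken quadratic.
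\end{theorem}

For most ranks and in high dimension, the optimal complexities are therefore, up to powers of $\ell$,
\begin{align*}
&\sqrt\kappa &&\text{calls with one oracle},\\
&\min\{\sqrt\kappa,\ \kappa^{1/4}/\sqrt\eps\} &&\text{calls with both oracles},\\
&\kappa^{1/4} &&\text{calls with both oracles and quadratic $f$}.
\end{align*}

\section{Error Bound}\label{sec:error}

In this section we show that a small residual implies a small error. For $x\in\R^d$ and $y=\nabla f(x)$ define
\[
\begin{gathered}
\err(x)=\max\Big\{\frac{\|x-x^*\|}{\|x^*\|},\frac{\|y-y^*\|}{\|y^*\|}\Big\},\\
\res(x)=\max\Big\{\frac{\|P^\perp x\|}{\|x^*\|},\frac{\|Py\|}{\|y^*\|}\Big\},\qquad
\rel(x)=\max\Big\{\frac{\|P^\perp x\|}{\|x\|},\frac{\|Py\|}{\|y\|}\Big\}.
\end{gathered}
\]
We set $\rel(x)=\infty$ if $x=0$ or $y=0$.

\begin{theorem}\label{th:error}
Under Assumptions~\ref{as:f} and~\ref{as:B}, the following holds for all but at most $\delta d$ admissible ranks, the exceptions depending only on $f$ and $\delta$. Let $0<\eps\le1/4$ and $\nu=\eps^2/\ell^{12}$. Except with probability \eqref{eq:prob}:
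\begin{enumerate}
\item[(a)] $c\mu\le\|y^*\|/\|x^*\|\le CL$;
\item[(b)] every $x$ with $\res(x)\le\nu$ has $\err(x)\le\eps$;
\item[(c)] if $\rel(x)\le\nu$, and $\|x\|\le3\|x^*\|$ or $\|y\|\le3\|y^*\|$, then $\res(x)\le2\rel(x)$.
\end{enumerate}
\end{theorem}

The proof uses the parameters
\begin{equation}\label{eq:par}
\varrho=\eps/\ell^3,\quad \eta=\varrho/\ell,\quad t=\eta^2,\quad \tau=\eta/\ell^2,\quad \zeta=\eta^3/\ell^4,
\end{equation}
so that $\nu=\eta^2/\ell^4$. We may assume that $\zeta^2d$ is large, since otherwise \eqref{eq:prob} exceeds $1$. We call an event \emph{likely} if it fails with probability at most $Ce^{-c\zeta^2d}$. The words ``by duality'' refer to the exchange of $f,x,V,a$ with $f^*,y,V^\perp,b$.

\subsection{Distribution of the solution}

For $r,s>0$ let $F(u)=f(ru)/(rs)$, and let $u(g),v(g)$ be given by \eqref{eq:moreau}. Thus $g=x/r+\nabla f(x)/s$ corresponds to $u=x/r$ and $v=\nabla f(x)/s$. Let $\Q_{r,s}$ be the law of a pair $(g,U)$, where $g\sim\cN$ and $U$ is a uniformly random $(k-1)$-dimensional subspace of $\{u(g),v(g)\}^\perp$. The next lemma allows us to draw the solution first and the constraints afterwards.

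\begin{lemma}\label{lem:transfer}
For every admissible rank there are random $r,s,g,U$, defined jointly with $V$, with two properties.
\begin{enumerate}
\item[(i)] Except with probability $Ce^{-cd}$, the subspace $U$ is orthogonal to $u=u(g)$ and $v=v(g)$, and the quantities
\[
\|x^*\|/r-a,\quad \|y^*\|/s-b,\quad u-x^*/r,\quad v-y^*/s,\quad P-P_{\R u\oplus U}
\]
have norm $O(1/d)$. In particular, $g=a\hat x^*+b\hat y^*+O(1/d)$.
\item[(ii)] For any measurable sets $\cE_{r,s}$,
\[
\Pr\big((g,U)\in\cE_{r,s}\big)\le Ce^{-cd}+(\kappa d)^C\sup_{r,s}\Q_{r,s}(\cE_{r,s})^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $d$ is large. Rescale so that $\mu=1$, $L=\kappa$ and $\|\nabla f(0)\|=1$. The unconstrained minimizer $x_0$ has norm at least $1/\kappa$. We have $\|x^*\|\ge\|P\nabla f(0)\|/\kappa$ and $\|y^*\|\ge\|P^\perp x_0\|$. So, except with probability $Ce^{-cd}$, both norms lie in $[c/\kappa,2\kappa]$. We discard the exceptional event.

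Put $\sigma=(\kappa d)^{-4}$. Choose a uniform point in the ball of radius $\sigma$ in $V$, and let $x\in V$ be such that $P\nabla f(x)$ equals this point. Then $\|x-x^*\|\le\sigma$. Let $y=\nabla f(x)$. Let $r,s$ be the integer powers of $1+1/d$ nearest to $\|x\|/a$ and $\|y\|/b$, and put $g=x/r+y/s$. Let $n$ be the normalized component of $y$ orthogonal to $x$, and let $U$ be the projection of $V\cap x^\perp$ onto $n^\perp$. From $\|Py\|\le\sigma$ we get
\begin{equation}\label{eq:Pn}
\|P-P_{\R x\oplus U}\|=\|Pn\|\le(1+1/d)\,\sigma/\|y\|.
\end{equation}
This proves (i).

For (ii), write $\lesssim$ for an inequality up to a factor $(\kappa d)^C$. There are $\lesssim1$ possible pairs $(r,s)$, so we fix one and put $\gamma=r/s$. Let $\Omega$ be the set of $x\in\R^d$ that give this pair and satisfy $|\ip{\hat x,y}|\le\sigma$. The Hessian $H=\nabla^2f(x)$ exists almost everywhere. Let $H_V$ be its compression to $V$, and let $\beta_j$ be the volume of the unit ball in $\R^j$.

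Given $V$, the point $x$ has density $\mathbf 1_{\|Py\|\le\sigma}\det H_V/(\beta_k\sigma^k)$ on $V$. Passing to polar coordinates in $V$ and in $\R^d$, we bound the probability in question by
\begin{equation}\label{eq:kac}
\frac{k}{d\beta_d\sigma^k}\int_\Omega\|x\|^{-p}\,
\E\big[\mathbf 1_{\|Py\|\le\sigma}\mathbf 1_{\cE_{r,s}}\det H_V\ \big|\ x\in V\big]\,dx.
\end{equation}
Here $V$ is uniform among the subspaces containing $x$. Under this law $U$ is uniform in $\{x,y\}^\perp$ and independent of $\|Pn\|^2$, which has the law $\mathrm{Beta}(\frac{k-1}2,\frac p2)$. By Stirling's formula, the inequality in \eqref{eq:Pn} has probability $\lesssim a^{-p}b^{-k}(\sigma/\|y\|)^k$. Also $\det H_V\le\kappa^2\det H_U$, because $V$ and $U$ share a subspace of dimension $k-2$ and $I\preceq H\preceq\kappa I$.

Next we bound the $L^2$ norm of $\det H_U$. Let $H'$ be the compression of $H$ to $\{x,y\}^\perp$. Represent $U$ as the range of a standard Gaussian $(d-2)\times(k-1)$ matrix $G$. Then $\det(G^\top H'G)=\det H_U\det(G^\top G)$, the two factors are independent, and $\E\det(G^\top G)=(k-1)!\binom{d-2}{k-1}$. A squared maximal minor of $G$ is a product of independent variables $\chi^2_1,\dots,\chi^2_{k-1}$, so its $L^2$ norm is at most $k!$. The Cauchy--Binet formula in an eigenbasis of $H'$ gives
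\[
\|\det H_U\|_{L^2}\le k\,e_{k-1}(H')\Big/\binom{d-2}{k-1}\lesssim a^{2p}b^{2k}\gamma^{-k}\det(I+\gamma H).
\]
Here $e_{k-1}$ is the elementary symmetric function of the eigenvalues, and we used $\gamma^{k-1}e_{k-1}(H')\le\det(I+\gamma H)$.

Let $q(g)=\Q_{r,s}(\cE_{r,s}\mid g)$. By the Cauchy--Schwarz inequality, \eqref{eq:kac} is
\[
\lesssim\frac1{\beta_d}\int_\Omega\Big(\frac a{\|x\|}\Big)^p\Big(\frac b{\gamma\|y\|}\Big)^k\det(I+\gamma H)\,q(g)^{1/2}\,dx.
\]
On $\Omega$ the first two factors multiply to $O(r^{-d})$, and $dg=r^{-d}\det(I+\gamma H)\,dx$. Moreover, $\|g\|=1+O(1/d)$ there, so the density of $\cN$ at $g$ is at least $d^{-C}/\beta_d$. Hence \eqref{eq:kac} is $\lesssim\E_{g\sim\cN}\,q(g)^{1/2}\le\Q_{r,s}(\cE_{r,s})^{1/2}$. \qed
\end{proof}

\subsection{Typical ranks}

We now work in the Hilbert space $L^2(\cN;\R^d)$, where the identity map $g$ is a unit vector. For $\theta\in(0,\pi/2)$ let $\mathbf x_\theta$ minimize $\E f(\mathbf x)$ over the cone $\ip{\mathbf x,g}\ge\|\mathbf x\|\sin\theta$. Then $\mathbf y_\theta=\nabla f(\mathbf x_\theta)$ is orthogonal to $\mathbf x_\theta$ and lies in the dual cone $\ip{\mathbf y,g}\ge\|\mathbf y\|\cos\theta$. Neither cone contains a nonzero constant function, so $X(\theta)=\|\mathbf x_\theta\|$ and $Y(\theta)=\|\mathbf y_\theta\|$ are positive. Bessel's inequality forces
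\[
g=\hat{\mathbf x}_\theta\sin\theta+\hat{\mathbf y}_\theta\cos\theta .
\]
Thus $\mathbf x_\theta=ru(g)$ and $\mathbf y_\theta=sv(g)$, with $r=X/\sin\theta$ and $s=Y/\cos\theta$. Integration by parts gives $\sin^2\theta=\E\ip{u,g}=\frac1d\E\tr(I+\frac rs\nabla^2f)^{-1}$, whence
\begin{equation}\label{eq:ratio}
\mu\tan\theta\le Y(\theta)/X(\theta)\le L\tan\theta.
\end{equation}

Put $\Phi(\theta)=\E f(\mathbf x_\theta)=-\E f^*(\mathbf y_\theta)$. Fenchel's inequality gives $\Phi(\theta)-\Phi(\theta')\ge\ip{\mathbf x_\theta,\mathbf y_{\theta'}}$, and the angle between these two vectors is at most $\pi/2-\theta+\theta'$. Hence, for $\theta<\theta'$,
\begin{equation}\label{eq:Phi}
X(\theta')Y(\theta)\le\frac{\Phi(\theta')-\Phi(\theta)}{\sin(\theta'-\theta)}\le X(\theta)Y(\theta').
\end{equation}
So $\rho=\log(Y/X)$ is nondecreasing. By \eqref{eq:ratio}, it grows by $O(\log\kappa)$ on the interval where $\delta/2\le\sin^2\theta\le1-\delta/2$.

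Call $\theta$ \emph{regular} if $|\rho(\theta')-\rho(\theta)|\le K|\theta'-\theta|$ for all $\theta'$ in this interval. Take $K=C\log\kappa$ with $C$ large. By the Hardy--Littlewood maximal inequality, the irregular angles have measure at most $\delta$. Call a rank $p$ \emph{typical} if $p-1<d\sin^2\theta\le p$ for some regular $\theta$. Each rank corresponds to an interval of angles of length at least $1/d$, so at most $\delta d$ admissible ranks are not typical. From now on we fix a typical $p$ and its angle $\theta$, and write $X=X(\theta)$, $Y=Y(\theta)$.

\begin{lemma}\label{lem:regular}
For $0<|\alpha|\le c/K$, both $X(\theta+\alpha)/X$ and $Y(\theta+\alpha)/Y$ equal $1+O\big(K|\alpha|\log\frac1{K|\alpha|}\big)$.
\end{lemma}
\begin{proof}
Let $w(\alpha)=\big(XY/(X(\theta+\alpha)Y(\theta+\alpha))\big)^{1/2}$. Take three increasing angles with equal gaps $\alpha$, and let $w_i,\rho_i$ be the corresponding values. The increments of $\Phi$ add up, so \eqref{eq:Phi} gives
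\[
\Big|\log\frac{2w_2\cos\alpha}{w_1+w_3}\Big|\le\rho_3-\rho_1.
\]
The triple $\theta-\alpha,\theta,\theta+\alpha$ shows that $w\le C$ on $[-1/K,1/K]$. The triple $\theta,\theta+\alpha,\theta+2\alpha$ then gives $|w(\alpha)-1|\le\frac12|w(2\alpha)-1|+CK|\alpha|$. Iterating $\lfloor\log_2\frac1{K|\alpha|}\rfloor$ times proves the estimate for the product of $X(\cdot)$ and $Y(\cdot)$. Regularity gives it for their ratio. \qed
\end{proof}

\begin{lemma}\label{lem:norms}
The following is likely. If $\rel(x)\le2\nu$, and $\|x\|\le4X$ or $\|y\|\le4Y$ or $x=x^*$, then $\|x\|/X$ and $\|y\|/Y$ equal $1+O(\eta)$.
\end{lemma}
\begin{proof}
Let $\theta'=\theta\pm\tau$, with corresponding scales $r',s'$. By Lemma~\ref{lem:regular}, $X(\theta')/X$ and $Y(\theta')/Y$ are $1+O(\eta)$. Define $\beta$ by $\sin\theta'+\beta\cos\theta'=a-9\nu$, so that $\beta=\theta-\theta'+O(\eta\tau)$. Let $T$ consist of the directions of all $x\ne0$ with
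\[
f(x)\le\Phi(\theta')-\zeta r's'+\beta Y(\theta')\|x\|.
\]
By the Gaussian Poincar\'e inequality, $\|\mathbf x_{\theta'}(g)\|/r'$ and $f^*(\mathbf y_{\theta'}(g))/(r's')$ have variance at most $1/d$. So, with probability at least $1/2$, all such $x$ satisfy
\[
\ip{g,\hat x}\le\frac{\|\mathbf x_{\theta'}(g)\|}{r'}+\frac{f(x)+f^*(\mathbf y_{\theta'}(g))}{s'\|x\|}\le a-9\nu+\zeta .
\]
By Lemma~\ref{lem:gordon}, it is likely that no vector of $T$ is within $2\nu$ of $V$.

Now let $\rel(x)\le2\nu$, $\xi=\|x\|/X$ and $\xi'=\|y\|/Y$. By \eqref{eq:Phi}, $\Phi(\theta')-\Phi(\theta)=(\theta'-\theta)XY(1+O(\eta))$. Since $\hat x\notin T$ for both choices of $\theta'$,
\[
f(x)-\Phi(\theta)\ge\tau XY\big(|\xi-1|-C\eta(1+\xi)\big).
\]
By duality, the same bound holds for $f^*(y)+\Phi(\theta)$ with $\xi'$ in place of $\xi$. The two left sides add up to $\ip{x,y}$. This is zero if $x=x^*$, and it is always at most $4\nu\xi\xi'XY\le\eta\tau\xi\xi'XY$. In each of the three cases we obtain $|\xi-1|+|\xi'-1|\le C\eta(1+\xi+\xi')$. \qed
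\end{proof}

\subsection{Growth around the solution}

Call $(r,s)$ \emph{relevant} if $ar/X$ and $bs/Y$ lie in $[1/2,2]$. Call it \emph{balanced} if, in addition, the $L^2$ norms of $u$ and $v$ are within $\zeta$ of $a$ and $b$. In that case $\E\ip{u,v}=O(\zeta)$ and $\E\ip{u,g}=a^2+O(\zeta)$.

Fix a large constant $C_1$. Given $g$, call a vector $w=w_\perp+\alpha u+\alpha'v$ with $w_\perp\perp u,v$ \emph{flat} if
\[
\|w_\perp\|\ge\varrho/C_1,\quad|\alpha|\le\varrho,\quad|\alpha'|\le C_1\nu,\quad\ip{w,\nabla F(u+w)-v}\le C_1\nu\varrho .
\]

\begin{lemma}\label{lem:flat}
If $(r,s)$ is balanced, then it is likely under $\Q_{r,s}$ that every flat $w$ satisfies $\dist(w_\perp,U)\ge\ell\nu$.
\end{lemma}
\begin{proof}
We first bound $D(\infty)$ from below. In $L^2$ the angle between $v$ and $g$ is $\theta+O(\zeta)$, so $\E\ip{\mathbf x_\theta,v}\ge-C\zeta X$. By convexity,
\[
\E f(ru)\le\Phi(\theta)+s\,\E\ip{v,ru-\mathbf x_\theta}\le\Phi(\theta)+C\zeta XY.
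\]
For $\theta'=\theta+c/K$, the inequalities of Jensen and Fenchel give
\[
\E f(ru)\ge f(r\E u)\ge\Phi(\theta')-r\|\E u\|Y(\theta').
\]
Lemma~\ref{lem:regular} and \eqref{eq:Phi} show that $\Phi(\theta')-\Phi(\theta)\ge cXY/K$. Hence $\|\E u\|\ge c/K$. Since $\E v=-\E u$, we get $D(\infty)=2\|\E u\|^2+O(\zeta)\ge c/K^2$.

Lemma~\ref{lem:noise} now gives $D:=D(t)\ge\eta^3/\ell^3$. By \eqref{eq:par},
\begin{equation}\label{eq:small}
t^2\le D/\ell,\qquad\zeta\le D/\ell,\qquad\nu\varrho\le D.
\end{equation}
In the notation \eqref{eq:noise} the pair $(g,g')$ is exchangeable. Therefore
\[
\begin{gathered}
\E\|\Delta u\|^2=2(1-e^{-t})\E\ip{u,g}-D,\qquad\E\ip{\Delta u,\Delta v}=D,\\
\E\ip{\Delta v,u}=-D/2,\qquad|\E\ip{\Delta v,v}|=\tfrac12\E\|\Delta v\|^2\le t.
\end{gathered}
\]
By concentration and Markov's inequality, $g$ is likely to have the following property: with probability at least $1/2$ over $h$, these four random quantities are within $\zeta$ of their means. Fix such $g$ and $h$.

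Adding the convexity inequalities for $F$ along the cycle $u$, $u+\Delta u$, $u+w$ gives
\[
\ip{\Delta v,w}\le\ip{\Delta u,\Delta v}+\ip{w,\nabla F(u+w)-v}.
\]
Let $w$ be flat. Since $w_\perp\perp g$, this inequality and \eqref{eq:small} yield
\begin{align*}
\sqrt{1-e^{-2t}}\,\ip{h,w_\perp}&=\ip{\Delta u,w_\perp}+\ip{\Delta v,w}-\alpha\ip{\Delta v,u}-\alpha'\ip{\Delta v,v}\\
&\le\|\Delta u\|\,\|w_\perp\|+CD .
\end{align*}
Also $\|\Delta u\|^2/(1-e^{-2t})\le a^2-D/(2t)+C(t+\zeta/t)\le a^2-D/(3t)$. As $\varrho\sqrt t=\ell t$, we conclude that
\[
\ip{h,\hat w_\perp}\le a-\frac D{6t}+\frac{CD}{\ell t}\le a-\frac D{7t}.
\]
Lemma~\ref{lem:gordon} gives $\dist(w_\perp,U)\ge c\varrho D/t\ge c\ell^2\nu$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:error}]
Claims (a) and (c) follow from Lemma~\ref{lem:norms} and \eqref{eq:ratio}.

For (b) we apply Lemma~\ref{lem:transfer}. If $(r,s)$ is balanced, let $\cE_{r,s}$ be the failure of Lemma~\ref{lem:flat} or of its dual version. In the dual version, $U$ is replaced by its orthogonal complement in $\{u,v\}^\perp$. If $(r,s)$ is relevant but not balanced, let $\cE_{r,s}$ be the event that $\|u\|,\|v\|$ are within $\zeta/2$ of $a,b$. Otherwise let $\cE_{r,s}$ be empty. In all cases $\Q_{r,s}(\cE_{r,s})\le Ce^{-c\zeta^2d}$.

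By Lemma~\ref{lem:norms}, the random pair $(r,s)$ is likely to be relevant. Hence, except with probability \eqref{eq:prob}, it is balanced, and the conclusions of Lemmas~\ref{lem:transfer}(i), \ref{lem:norms} and~\ref{lem:flat} hold.

Suppose that $\res(x)\le\nu$ and $\err(x)>\eps$. The map $x\mapsto P^\perp x+P\nabla f(x)$ is a homeomorphism of $\R^d$, so the set $\{\res\le\nu\}$ is connected. It contains $x^*$, so we may assume instead that $\err(x)=\varrho$. Put $w=x/r-u$ and $w'=y/s-v$. The larger of their norms lies in $[c\varrho,C\varrho]$, and by duality we may assume it is $\|w\|$.

We have $\|P^\perp w\|,\|Pw'\|\le C\nu$. Hence $\ip{w,w'}\le C\nu\varrho$ and $|\ip{w,v}|\le C\nu$. Lemma~\ref{lem:norms} gives
\[
2\ip{w,u}=\|u+w\|^2-\|u\|^2-\|w\|^2=O(\eta+\varrho^2)=O(\varrho/\ell).
\]
Since $\ip{u,v}=O(1/d)$, the vector $w$ is flat. But $\dist(w_\perp,U)\le\dist(w,\R u\oplus U)\le C\nu$, which contradicts Lemma~\ref{lem:flat}. \qed
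\end{proof}

\section{Two-Oracle Approach}\label{sec:alg}

In this section we prove Theorem~\ref{th:upper}. By Theorem~\ref{th:error}, down to accuracy $\eps$ the primal problem behaves as if its strong convexity constant were $\eps\|y^*\|/\|x^*\|$, up to logarithms. For the dual problem the ratio of the norms is inverted, so one of the two problems is easy. Algorithm~\ref{alg} runs the proximal point method \cite{rockafellar} on both.

\begin{algorithm}[H]
\caption{Two-Oracle Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda_P=L/(N_P\ell^8)^2$, $\lambda_D=\mu^{-1}/(N_D\ell^8)^2$, $\chi=\eps^2/(\kappa\ell^{14})$
\STATE $x^0=0$, $n=\lceil\ell\rceil$
\FOR{$j=0,\dots,n-1$}
\STATE let $\bar x^{j+1}$ denote the minimizer of $f(x)+\frac{\lambda_P}2\|x-x^j\|^2$ over $V$
\STATE run Nesterov's method from $x^j$ to get $x^{j+1}\in V$ with $\|x^{j+1}-\bar x^{j+1}\|\le\chi\|x^j-\bar x^{j+1}\|$
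\ENDFOR
\STATE compute $y^n$ in the same way from $f^*$, $V^\perp$, $\lambda_D$
\STATE \textbf{Output:} whichever of $x^n$ and $\nabla f^*(y^n)$ has the smaller value of $\rel$
\end{algorithmic}
\end{algorithm}

Line 5 takes $O(\sqrt{1+L/\lambda_P}\log(\kappa/\chi))=O(N_P\ell^9)$ iterations \cite{nesterov}. In total the algorithm makes
\begin{align*}
&O(N_P\ell^{10})\ \text{primal calls},\\
&O(N_D\ell^{10})\ \text{dual calls},\\
&O\big((N_P+N_D)\ell^{10}\big)\ \text{projections onto }\kernel B.
\end{align*}
In a network with coupled constraints, only the projections and the final comparison require communication.

\begin{proof}[of Theorem~\ref{th:upper}]
Assume the conclusions of Theorem~\ref{th:error} for all accuracies $2^i\eps\le1/4$, $i\ge0$. This only changes the constant in \eqref{eq:prob}.

If $N_P\ge\sqrt\kappa/3$, we run Nesterov's method on $V$ instead of Algorithm~\ref{alg}. If $N_D\ge\sqrt\kappa/3$, we run it on the dual problem to relative accuracy $c\eps/\kappa$ and return $\nabla f^*(y)$, which is an $\eps$-solution by (a).

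Otherwise $N_PN_D\ge\sqrt\kappa/(3\eps)$, so $\lambda_P\lambda_D\le(\eps/\ell^{14})^2$. Hence at least one of $\lambda_P\|x^*\|/\|y^*\|$ and $\lambda_D\|y^*\|/\|x^*\|$ is at most $\eps/\ell^{14}$. By duality, assume it is the first.

Let $e_j$ and $\bar e_j$ be the distances from $x^j$ and $\bar x^j$ to $x^*$, divided by $\|x^*\|$. The proximal step satisfies
\[
P\nabla f(\bar x^{j+1})=\lambda_P(x^j-\bar x^{j+1}),\qquad
\bar e_{j+1}^{\,2}+\frac{\|x^j-\bar x^{j+1}\|^2}{\|x^*\|^2}\le e_j^2 .
\]
Thus $e_j\le(1+\chi)^j\le2$, whatever $\lambda_P$ is. In particular $\|x^n\|\le3\|x^*\|$, and likewise $\|y^n\|\le3\|y^*\|$. Also $\res(\bar x^{j+1})\le\eps e_j/\ell^{14}$.

Suppose that $\bar e_{j+1}>\eps$. Apply (b) with the largest accuracy $2^i\eps\le1/4$ below $\bar e_{j+1}$. It gives $\res(\bar x^{j+1})\ge\eps\bar e_{j+1}/\ell^{13}$. Therefore in all cases
\[
e_{j+1}\le\max\{\eps,e_j/2\}+\chi e_j,
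\]
and so $e_{n-1}\le2\eps$. By smoothness and (a),
\begin{equation}\label{eq:final}
\res(x^n)\le\res(\bar x^n)+C\kappa\chi\le C\eps^2/\ell^{14}.
\end{equation}
By (b), $\err(x^n)\le1/4$, so $\rel(x^n)\le2\res(x^n)\le\nu/2$. The value of $\rel$ at the output is no larger. By (c) and (b), the output is an $\eps$-solution.

For quadratic $f$ we use Theorem~\ref{th:error} only with accuracy $1/4$. Both $\err$ and $\res$ are now positively homogeneous in $x-x^*$, so $\err\le\ell^{13}\res$ everywhere. The condition $N_PN_D\ge\sqrt\kappa/3$ gives, say, $\lambda_P\|x^*\|/\|y^*\|\le\ell^{-14}$. Then $e_{j+1}\le\frac34e_j$ and $e_{n-1}\le\eps^2$, so \eqref{eq:final} holds again. By (c), the output has error at most $C\eps^2/\ell\le\eps$. \qed
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. The hard objective has two blocks. The first is a smoothed linear program, which forces the algorithm through about $1/\eps$ stages. The second is quadratic and makes each stage expensive for both oracles.

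\subsection{The hard objective}

Let $\lambda=C_2\max\{\eps,\kappa^{-1/2}\}$, where $C_2$ is a large constant. The constants in Theorem~\ref{th:lower} are chosen after $C_2$, so $\lambda$ is as small as we wish. Put
\[
n_+=\lfloor\lambda N_P\rfloor+1,\quad n_-=\lfloor\lambda N_D\rfloor+1,\quad
L_0=\frac{200n_+^2}\lambda,\quad\mu_0=\frac\lambda{200n_-^2}.
\]
The hypothesis of the theorem gives
\[
\sqrt{L_0/\mu_0}\le200\,(1/\lambda+N_P+N_D+\lambda N_PN_D)\le\sqrt\kappa .
\]
After rescaling, it therefore suffices to construct a $\mu_0$-strongly convex, $L_0$-smooth function. Let $\cL$ be the span of the powers $t^j$ with $-n_-\le j\le n_+$.

\begin{lemma}\label{lem:laurent}
There is a finitely supported probability measure $\pi$ on the set $[\mu_0,\lambda]\cup[1/\lambda,L_0]$ such that $\|\phi-\mathbf 1_{t\le\lambda}\|_{L^2(\pi)}\ge1/3$ for all $\phi\in\cL$.
\end{lemma}
\begin{proof}
Suppose that some $\phi\in\cL$ has uniform error below $1/3$ on this set. Write $\phi(t)=\phi_0+\phi_+(t)+\phi_-(1/t)$, where the polynomials $\phi_\pm$ vanish at $0$. Let $M$ be the larger of $\max_{[0,L_0]}|\phi_+|$ and $\max_{[0,1/\mu_0]}|\phi_-|$. Markov's inequality for polynomials gives $|\phi_\pm|\le M/100$ on $[0,1/\lambda]$. Since $|\phi|\le2$ on the set, we get first $|\phi_0|\le2+M/50$ and then $M\le4+3M/100$. So $M\le5$ and $|\phi(\lambda)-\phi(1/\lambda)|\le1/5$, a contradiction.

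By the theorems of Hahn--Banach and Carath\'eodory, some finitely supported signed measure of total variation $1$ annihilates $\cL$ and gives the indicator an integral of at least $1/3$. Take $\pi$ to be its absolute value. \qed
\end{proof}

Split $x=(x^{(1)},x^{(2)})$, where the second block has $\lfloor\delta d/2\rfloor$ coordinates. Let $\Lambda$ be a diagonal matrix with entries in the support of $\pi$, whose frequencies converge to $\pi$. Define
\[
\begin{gathered}
f_0(x)=\frac1d\sum_i\psi\big(\sqrt d\,x^{(1)}_i\big)+\frac12\ip{x^{(2)},\Lambda x^{(2)}},\\
\psi'(t)=1+\lambda(t+1)_+-\lambda^{-1}(t+1)_- ,
\end{gathered}
\]
where $t_\pm=\max\{\pm t,0\}$.

\subsection{Reduction to probes}

The subspace $OV$ is uniform and independent of $B$. Given both subspaces, $O$ is uniform among the orthogonal maps that send $V$ to $OV$. We reveal $O$ gradually, as an isometry onto a growing subspace $S$ that is invariant under the projector $P_{OV}$. A \emph{probe} chooses a unit vector $q\perp S$, learns $P_{OV}q$, and adds both vectors to $S$.

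A query of the algorithm has two new directions, one in $V$ and one in $V^\perp$; if a component vanishes, we pick its direction arbitrarily. The images of these directions are independent and uniform in $OV\cap S^\perp$ and $(OV)^\perp\cap S^\perp$. We generate them by probing a uniformly random $q$ and normalizing its two components. The image of the query now lies in $S$, and we evaluate $\nabla f_0$ or $\nabla f_0^*$ there. Next we probe the normalized component of the answer orthogonal to $S$, or a random $q$ if this component is zero. The preimages of the two new directions are uniform in the unexplored parts of $V$ and $V^\perp$, so they need no further information about $OV$. The output is treated as one more query.

Thus the run is simulated with $m=2(N_P+N_D)+1$ probes, after padding if necessary. From now on we write $f,V,P$ for $f_0,OV,P_{OV}$. Let $S_j$ be the subspace after $j$ probes, so that the output lies in $S_m$. Let $\cF_j$ be the history up to the choice of $q_{j+1}$. By rotation invariance, given $\cF_j$, the subspace $V\cap S_j^\perp$ is uniform of codimension $p-j$ in $S_j^\perp$.

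In particular, $S_j=S_{j-1}\oplus\R q_j\oplus\R e_j$, where $e_j$ is a uniform unit vector orthogonal to $S_{j-1}$ and $q_j$. We realize $e_j$ as the normalized projection of a fresh vector $\xi_j\sim\cN$. Likewise, we realize a random $q_j$ from a fresh vector $\xi_j'\sim\cN$. On the second block the two oracles multiply by $\Lambda$ and $\Lambda^{-1}$. By induction, the second block of every vector in $S_j$ has the form
\begin{equation}\label{eq:krylov}
\sum_{l\le j}\Big(\phi_l(\Lambda)\xi_l^{(2)}+\tilde\phi_l(\Lambda)\xi_l'^{(2)}\Big).
\end{equation}
Here $\phi_l,\tilde\phi_l$ are Laurent polynomials. Their positive and negative degrees are at most the numbers of primal and dual answers processed in probes $l+1,\dots,j$.

\subsection{Progress of an algorithm}

Take any sequence of algorithms and admissible ranks with $d\to\infty$, the other parameters being fixed. Below, $o(1)$ denotes convergence to zero in probability. It suffices to prove the theorem along a subsequence.

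The solution is the fixed point of the contraction $x\mapsto P(x-\nabla f(x)/L_0)$. So $x^*$ and $y^*$ are bounded and Lipschitz in $P$, uniformly in $d$. By concentration on the rotation group \cite{ledoux}, any $\cF_j$-measurable $1$-Lipschitz real function of $(x^*,y^*)$ is within $o(1)$ of its conditional mean.

Pass to a subsequence along which $a,b$ converge, $\|x^*\|/a\to r$ and $\|y^*\|/b\to s$. The limits are positive by the first paragraph of the proof of Lemma~\ref{lem:transfer}. Put
\[
u=x^*/r,\qquad v=y^*/s,\qquad z=u+v,\qquad\gamma=r/s.
\]
Let $u_j,v_j,z_j$ be the components of these vectors in $S_j^\perp$, and let $\sigma_j=\|z_j\|$. Then $u_j\in V$, $v_j\in V^\perp$ and $\sigma_0=1+o(1)$.

\begin{lemma}\label{lem:state}
For $0\le j\le m$ we have $\|u_j\|=a\sigma_j+o(1)$, $\|v_j\|=b\sigma_j+o(1)$, and
\[
z=\sum_{l\le j}\alpha_l\xi_l+\sigma_jh_j+o(1),\qquad
\alpha_l=\ip{z,e_l},\qquad\alpha_l^2=\sigma_{l-1}^2-\sigma_l^2+o(1).
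\]
Here $h_j$ avoids, with probability tending to $1$, every $\cF_j$-measurable set of exponentially small Gaussian measure in $S_j^\perp$.
\end{lemma}
\begin{proof}
Given $\cF_j$, consider the function $x\mapsto\min_{x'\in V\cap S_j}f(x+x')$ on $S_j^\perp$. It has the constants $\mu_0,L_0$. Its minimizer over $V\cap S_j^\perp$ is $ru_j$, and its gradient there is $sv_j$. Lemma~\ref{lem:transfer}, with $\delta/2$ in place of $\delta$, gives a vector $h_j=a\hat u_j+b\hat v_j+o(1)$ with the last property. If the gradient of this function vanishes at $0$, then $u_j=v_j=0$, and we take an independent Gaussian $h_j$.

We proceed by induction. The norm identities hold for $j=0$. If they hold for $j$, then $z_j=\sigma_jh_j+o(1)$. So $\ip{u,q}+\ip{v,q}=\ip{z,q}=o(1)$ for $q=q_{j+1}$. This gives the expansion of $z$ in $S_{j+1}$ and the formula for $\alpha_{j+1}^2$. Moreover,
\[
\|u_{j+1}\|^2=\|u_j\|^2-\frac{\ip{u,q}^2}{\|Pq\|^2},\qquad
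\|v_{j+1}\|^2=\|v_j\|^2-\frac{\ip{v,q}^2}{\|P^\perp q\|^2}.
\]
Since $\|Pq\|=b+o(1)$ and $\|P^\perp q\|=a+o(1)$, the quantities $\|u_j\|^2/a^2$ and $\|v_j\|^2/b^2$ decrease by the same amount, up to $o(1)$. This proves the norm identities for $j+1$. \qed
\end{proof}

Combined with Gaussian concentration, the lemma shows that the coordinates of $\sqrt d\,(\xi_1,\dots,\xi_j,h_j)$ have a standard Gaussian limiting empirical law on each block, with convergence of second moments.

\begin{lemma}\label{lem:gamma}
We have $c\le\gamma\le C$, with constants independent of $\lambda$ and $\pi$.
\end{lemma}
\begin{proof}
On the first block, a coordinate $G$ of $\sqrt d\,z$ determines the corresponding coordinates $\mathsf u$ and $\mathsf v=G-\mathsf u$ of $\sqrt d\,u$ and $\sqrt d\,v$:
\[
\mathsf u+\frac1r=J_+(G-G_0)_+-J_-(G-G_0)_-,\qquad
J_\pm=\frac1{1+\gamma\lambda^{\pm1}},\quad G_0=\frac1s-\frac1r.
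\]
In the limit $G$ is standard Gaussian. We have $\ip{u,z}=a^2+o(1)$, $\ip{v,z}=b^2+o(1)$ and $\ip{u,v}=0$. The second block contributes between $0$ and $\delta/2+o(1)$ to each of them. Hence $\E\,\mathsf uG\ge\delta/2$, $\E\,\mathsf vG\ge\delta/2$ and $\E\,\mathsf{uv}\le0$. Also $\E\,\mathsf u^2,\E\,\mathsf v^2\le2$.

Suppose that $\gamma\ge4/\delta$. Then $G_0\ge0$ and $J_-\le1/\gamma\le\delta/4$. Integration by parts gives $J_+\Pr(G>G_0)\ge\delta/4$. So $G_0\le C$ and $\E(\mathsf u+1/r)\ge c-C/\gamma$. On the other hand, $\mathsf u+1/r$ and $\mathsf v-1/s$ have the same sign, so
\[
0\ge\E\,\mathsf{uv}\ge\tfrac1s\E(\mathsf u+1/r)-\tfrac1r\E\,\mathsf v .
\]
Thus $\E(\mathsf u+1/r)\le2/\gamma$, and $\gamma\le C$. The symmetry $(\mathsf u,\mathsf v,r,s)\mapsto(-\mathsf v,-\mathsf u,s,r)$ gives $1/\gamma\le C$. \qed
\end{proof}

\begin{lemma}\label{lem:stage}
If probes $i+1,\dots,j$ process at most $n_+$ primal and $n_-$ dual answers, then
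\[
\sigma_i^2-\sigma_j^2\le C\sigma_j^2(\sigma_j+\lambda)+o(1).
\]
\end{lemma}
\begin{proof}
Let $\bar u,\bar v,\bar z$ be the conditional means given $\cF_j$. Let $u',v',z'$ come from a conditionally independent copy of $V$. By Lemma~\ref{lem:state} and concentration, $\bar z=\sum_{l\le j}\alpha_l\xi_l+o(1)$. So the components of $\bar u$ and $\bar v$ in $S_j^\perp$ add up to $o(1)$. The components of $u$ and $v$ in $S_j$ concentrate, and $\ip{u_j,v_j}=0$. Therefore
\begin{equation}\label{eq:balance}
\dist(\bar u,S_j)^2=\tfrac12\E\big[\ip{u-u',v-v'}\mid\cF_j\big]+o(1).
\end{equation}

We bound the right side from above. Apply Lemma~\ref{lem:state} to both copies. Up to $o(1)$, the coordinates of $\sqrt d\,(z,z')$ have the empirical law of a pair $(G,G')$ of standard Gaussians with correlation $1-\sigma_j^2$. By Lemma~\ref{lem:gamma}, every slope $J$ of a coordinate map $z\mapsto u$ satisfies $J(1-J)\le C\lambda$. So a coordinate contributes at most $C\lambda(G-G')^2$, unless it belongs to the first block and $G_0$ lies between $G$ and $G'$. In that case it contributes at most $(G-G')^2/4$. Given $G-G'$, this case has probability at most $C|G-G'|$, because $G+G'$ is independent of $G-G'$ and has bounded density. Hence the right side of \eqref{eq:balance} is at most $C\sigma_j^2(\lambda+\sigma_j)+o(1)$.

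We bound the left side from below using only the second block. There $\bar u$ equals $\sum_l\alpha_l(I+\gamma\Lambda)^{-1}\xi_l^{(2)}+o(1)$. On the eigenspace of $\Lambda$ with eigenvalue $t$, the Gram matrix of all the vectors $\xi_l,\xi_l'$ converges to $\frac\delta2\pi(\{t\})I$. There are finitely many eigenspaces, and in \eqref{eq:krylov} we have $\phi_l\in\cL$ for $l>i$. Hence
\[
\dist(\bar u,S_j)^2\ge\frac\delta2\sum_{i<l\le j}\alpha_l^2\,\min_{\phi\in\cL}\Big\|\frac1{1+\gamma t}-\phi\Big\|_{L^2(\pi)}^2-o(1).
\]
On the support of $\pi$, the function $1/(1+\gamma t)$ is within $C\lambda\le1/6$ of $\mathbf 1_{t\le\lambda}$. By Lemma~\ref{lem:laurent}, the right side is at least $c(\sigma_i^2-\sigma_j^2)-o(1)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Divide the run into stages, closing a stage as soon as it contains $n_+$ primal or $n_-$ dual answers. There are at most $1+N_P/n_++N_D/n_-\le3/\lambda$ stages.

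Suppose that $\sigma_m\le c_1\lambda$, and go through the stages backwards. As long as $\sigma\le\lambda$, Lemma~\ref{lem:stage} shows that a stage multiplies $\sigma^2$ by at most $1+2C\lambda$, up to $o(1)$. For $c_1=e^{-3C}/2$ this gives $\sigma_0\le\lambda/2+o(1)$, whereas $\sigma_0=1+o(1)$. So $\sigma_m>c_1\lambda$ with probability tending to $1$. The output lies in $S_m$, so its relative error is at least $\|u_m\|/\|u\|=\sigma_m+o(1)$. This exceeds $\eps$ if $C_2\ge2/c_1$.

For the quadratic statement, let $\lambda$ be a small constant, and take $n_+=N_P+1$, $n_-=N_D+1$ and $\psi'(t)=t+1$. The stronger hypothesis again gives $L_0/\mu_0\le\kappa$. Lemma~\ref{lem:gamma} now follows at once from $\E\,\mathsf uG=1/(1+\gamma)$ and $\E\,\mathsf vG=\gamma/(1+\gamma)$. The right side of \eqref{eq:balance} is at most $\sigma_j^2/4+o(1)$. The whole run is one stage, so $1-\sigma_m^2\le C\sigma_m^2+o(1)$. Hence the relative error is bounded below by a constant. \qed
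\end{proof}

\end{document}
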